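\documentclass[conference,10pt,onecolumn]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm,enumitem}
\allowdisplaybreaks
\newcommand{\eu}{\mathrm{e}}
\newcommand{\iu}{\mathrm{i}}
\newcommand{\dd}{\,\mathrm{d}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\X}{\mathbf{X}}
\newcommand{\Y}{\mathbf{Y}}
\newcommand{\x}{\mathbf{x}}
\newcommand{\ba}{\mathbf{a}}
\newcommand{\bb}{\mathbf{b}}
\newcommand{\MM}{\mathsf{M}}
\newcommand{\RR}{\mathsf{R}}
\newcommand{\HH}{\mathsf{H}}
\newtheorem{thm}{Theorem}
\newtheorem{lem}[thm]{Lemma}
\newtheorem{rem}{Remark}
\newtheorem{defin}{Definition}

\begin{document}

\title{Estimating Order Statistics from Repeated Sorted Noisy Releases: A Cascade of Phase Transitions}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
A data vector with $n$ entries and bounded average power is released $m$ times. Each release receives fresh Gaussian noise of variance $\sigma^2$ and is then sorted. This paper determines the worst-case Minimum Mean Square Error (MMSE) of estimating the sorted data, up to constant factors, for all $n$ and $m$. When $n\to\infty$ and $\log m\le n^{o(1)}$, the MMSE is shown to be asymptotic to $\pi^2\sigma^2n/(3\Lambda)$, where $\Lambda=\max_{r\in\{1,2,\dots\}}r\log(mn^{2-r})$. The maximizing $r$ is the order of the cumulant used by an optimal estimator. It increases by one whenever $m$ passes an odd power of $n$, so the MMSE undergoes infinitely many phase transitions. Beyond the first transition, every method that pools the releases into one sample is strictly suboptimal. The converse rests on a Hellinger bound for permutation mixtures that is accurate to every polynomial order in $1/n$.
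\end{abstract}

\section{Introduction}
Sensitive numerical records are often perturbed and then published as a sorted list. The noise hides the values, and the sorting hides who they belong to. Dytso, Cardone and Poor~\cite{DCP} proposed to measure what survives by the MMSE of estimating the sorted data from the sorted noisy list.

In this paper, the same records are published $m$ times with independent noise. If the lists were not sorted, averaging would give a squared error of $\sigma^2/m$ per entry. After sorting, entries cannot be matched across lists, and the natural reaction is to pool all $mn$ values and deconvolve. Pooling, however, forgets that each record appears exactly once in each list. We therefore ask: {\em How much do $m$ sorted noisy lists reveal, and do they reveal more than their pooled histogram?}

We determine the order of the worst-case error for every $n$ and $m$, and its exact constant in a wide range. The lists reveal more than their histogram as soon as $m$ is polynomially larger than $n$, and the additional information arrives in infinitely many stages.

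\subsection{Related Work}
For one release, \cite{DCP} described the optimal estimator under an exchangeable prior and proved that the MMSE is $o(n)$ for independent Gaussian entries. It also showed that two standard lower bounds are ineffective, and raised the problem of finding tight ones. For independent Gaussian entries, the prior mean already has error $o(n)$. We take the worst exchangeable prior, so that the error reflects what the releases themselves reveal.

One release is also the uncoupled regression model of~\cite{RW}, where the root mean square error per entry is of order $\log\log n/\log n$ for bounded entries; vanishing noise is treated in~\cite{DuM}. In Gaussian deconvolution under moment conditions, the squared Wasserstein risk is of the order of the inverse logarithm of the sample size~\cite{DM,DFM}. This is the order we find for pooled data. The results of~\cite{HN,LH} show that one permuted noisy list is, under mild conditions, statistically close to an independent sample. For $m$ lists we need to compare laws at Hellinger distance $m^{-1/2}$, and at that accuracy this analogy can fail. Our comparison starts from an orthogonal expansion of the kind used in~\cite{HN}.

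Recovering a vector from randomly permuted noisy copies is orbit recovery for the symmetric group. The general theory~\cite{BBK} concerns a fixed group and high noise, and growing dimension has been studied for cyclic shifts~\cite{RBO}. For a fixed number $n$ of equal point sources observed through Poisson data, the exponent $1/(2n)$ was obtained in~\cite{HMLM}. The same exponent appears in our last regime, where we also determine the dependence on $n$.

The idea that a cumulant of order $r$ narrows a Gaussian blur by a factor $\sqrt r$ comes from fluctuation and antibunching microscopy~\cite{SOFI,SO}. Its limits for a few emitters were examined in~\cite{KD,Vl}. We are not aware of an earlier result that identifies the best order in terms of $n$ and $m$, or that proves such a method optimal among all estimators.

\subsection{Contributions}
\begin{enumerate}[leftmargin=*]
\item We find the {\em exact asymptotic MMSE} for $\log m\le n^{o(1)}$. It has a phase transition at each of $m=n,n^3,n^5,\dots$, and it gives the exact cost of pooling. We also find the {\em order of the MMSE for all $n$ and $m$}. Both results are stated in Section~\ref{sec:main}.
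\item We construct an {\em explicit optimal estimator} from the logarithm of an averaged characteristic polynomial. It involves no sum over permutations and is analyzed in Section~\ref{sec:est}.
\item We prove a {\em Hellinger bound for sorted noisy vectors} in Section~\ref{sec:ind}. It has one term for each cumulant order, and each term matches the accuracy of the corresponding estimator. The lower bounds are derived in Sections~\ref{sec:large} and~\ref{sec:all}.
\end{enumerate}

\section{Notation, Definitions and System Model}
For $\x\in\mathbb R^n$, the vector $\vec\x=(x_{(1)},\dots,x_{(n)})$ is its increasing rearrangement and $\mu_\x=\frac1n\sum_j\delta_{x_j}$ is its empirical measure. We write $\hat\mu(\omega)=\int\eu^{\iu\omega t}\dd\mu(t)$, and $[z^r]$ extracts a coefficient of a power series. Logarithms are natural. The Wasserstein distance $W_p$ is the $L^p(0,1)$ distance between quantile functions. Thus $\|\vec\x-\vec\x'\|^2=nW_2^2(\mu_\x,\mu_{\x'})$, and $W_1$ is also the $L^1$ distance between distribution functions.

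Fix $\sigma,P>0$. For $n\ge2$ and $m\ge1$, the data $\X$ lie in $\mathbb B=\{\x\in\mathbb R^n:\|\x\|^2\le nP\}$. We observe $\vec\Y_1,\dots,\vec\Y_m$, where
\[
\Y_l=\X+\sigma\mathbf Z_l
\]
and the $\mathbf Z_l\sim\mathcal N(\mathbf 0_n,\mathbf I_n)$ are independent of each other and of $\X$.

\begin{defin}
The worst-case MMSE and the minimax risk are
\[
\MM(n,m)=\sup_{\X}\,\E\big\|\vec\X-\E[\vec\X\,|\,\vec\Y_1,\dots,\vec\Y_m]\big\|^2,\qquad
\RR(n,m)=\inf_{\hat\x}\sup_{\x\in\mathbb B}\E_\x\|\hat\x-\vec\x\|^2,
\]
where the first supremum is over exchangeable $\X$ with values in $\mathbb B$. The quantities $\MM_{\rm pool}$ and $\RR_{\rm pool}$ are defined in the same way when one observes only the single sorted list of all $mn$ released values.
\end{defin}

Clearly $\MM\le\RR$, and both are nonincreasing in $m$. We therefore bound $\RR$ from above and $\MM$ from below. The constants $C$ and those implicit in $\lesssim,\gtrsim,\asymp$ depend only on $P/\sigma^2$. By scaling, all proofs take $\sigma=1$.

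A sorted list is a finite multiset. For finite signed measures $Q,Q'$ on multisets, $QQ'$ denotes the image of $Q\otimes Q'$ under union. This product is commutative, and the total variation norm satisfies $\|QQ'\|_1\le\|Q\|_1\|Q'\|_1$. A measure on $\mathbb R$ is regarded as a measure on one-point multisets. With $\varphi_t$ denoting the law $\mathcal N(t,1)$ or its density, one release of $\x$ has law
\[
\PP_\x=\prod_j\varphi_{x_j}.
\]
The $m$ releases have law $\PP_\x^{\otimes m}$, whereas the pooled list has law $\PP_\x^m$. For probability measures $Q,Q',S$, the Hellinger distance $\HH(Q,Q')=\|\sqrt{\mathrm dQ}-\sqrt{\mathrm dQ'}\|_2$ satisfies
\begin{equation}\label{eq:hell}
\begin{gathered}
\tfrac12\|Q-Q'\|_1\le\HH(Q,Q')\le\|Q-Q'\|_1^{1/2},\\
\HH(QS,Q'S)\le\HH(Q,Q'),\qquad \HH(Q^{\otimes m},Q'^{\otimes m})\le\sqrt m\,\HH(Q,Q').
\end{gathered}
\end{equation}

\section{On the Worst-Case MMSE}\label{sec:main}
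Define
\[
\lambda=\log(mn^2),\qquad \Lambda=\Lambda(n,m)=\max_{r\in\{1,2,\dots\}}r(\lambda-r\log n).
\]

\begin{thm}\label{thm:sharp}
Let $n\to\infty$, and let $m=m_n\ge1$ satisfy $\log\lambda=o(\log n)$. Then,
\[
\MM(n,m)\sim\RR(n,m)\sim\frac{\pi^2\sigma^2n}{3\Lambda(n,m)},
\qquad\text{whereas}\qquad
\MM_{\rm pool}(n,m)\sim\RR_{\rm pool}(n,m)\sim\frac{\pi^2\sigma^2n}{3\log(mn)}.
\]
\end{thm}

\begin{rem}
For $m=n^\alpha$, the integer $r$ is optimal when $2r-3\le\alpha\le2r-1$. Hence $\Lambda/\log n$ equals
\[
\alpha+1\ \text{ on }[0,1],\qquad 2\alpha\ \text{ on }[1,3],\qquad 3(\alpha-1)\ \text{ on }[3,5],\qquad 4(\alpha-2)\ \text{ on }[5,7],\quad\dots
\]
Pooling gives $\alpha+1$ for every $\alpha$. It is thus asymptotically lossless exactly when $\alpha\le1$, and its loss factor grows like $\alpha/4$.
\end{rem}

\begin{rem}
Suppose that the target root mean square error per entry is $\delta\sigma$, with $\delta=n^{-o(1)}$ and $\delta^2\log n\to0$. By Theorem~\ref{thm:sharp}, the number of releases required satisfies $\log m\sim(2\pi/\delta)\sqrt{(\log n)/3}$. After pooling, it satisfies $\log m\sim\pi^2/(3\delta^2)$.
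\end{rem}

The next theorem has no restriction on the parameters, but it does not identify the constants.

\begin{thm}\label{thm:all}
For all $n\ge2$ and $m\ge1$,
\[
\MM(n,m)\asymp\RR(n,m)\asymp\sigma^2n\cdot
\begin{cases}
\dfrac1{\log n},&1\le m\le n,\\[3mm]
\dfrac{\log(\eu n/\log m)}{(\log m)^2},&n\le m\le\eu^n,\\[3mm]
\dfrac1{n^2m^{1/n}},&m\ge\eu^n.
\end{cases}
\]
\end{thm}

We record some properties of $\Lambda$. The maximum is attained at a nearest integer $r_*$ to $\lambda/(2\log n)$. Since $\lambda\ge2\log n$, this gives
\begin{equation}\label{eq:Lambda}
\frac{3\lambda^2}{16\log n}\le\Lambda\le\lambda^2,\qquad r_*\le\frac\lambda{\log n},\qquad\frac\Lambda{r_*}\ge\frac\lambda4 .
\end{equation}

\section{A Cumulant Estimator}\label{sec:est}
Fix $\x\in\mathbb B$ and write $\mu=\mu_\x$. We first estimate $\hat\mu$ on an interval of frequencies, and then convert the result into an estimate of $\vec\x$.

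\subsection{Estimating One Frequency}
For $\omega>0$ and an integer $r\ge1$, let
\[
V_{l,j}=\exp\Big(\frac{\iu\omega Y_{l,j}}r+\frac{\omega^2}{2r^2}\Big),\qquad
\Phi(z)=\frac1m\sum_{l=1}^m\prod_{j=1}^n(1-zV_{l,j}).
\]
Let $\psi_r(\omega)$ be the projection of $-\frac rn[z^r]\log\Phi(z)$ onto the closed unit disc. It is a function of the sorted releases, and $\psi_1$ is a function of the pooled list.

\begin{lem}\label{lem:freq}
The error $\mathsf e_r(\omega)=\E|\psi_r(\omega)-\hat\mu(\omega)|^2$ satisfies
\begin{align}
\mathsf e_r(\omega)&\le200^r\,n^{r-2}\,\eu^{\omega^2/r}/m,\label{eq:f1}\\
\mathsf e_r(\omega)&\le(256n/t)^r\,\eu^{t+\omega^2/r}/m&&\text{for }1\le t\le n,\label{eq:f2}\\
\mathsf e_r(\omega)&\le64^n(1+\omega/n)^{2n}/m&&\text{for }r=\lceil\omega\rceil.\label{eq:f3}
\end{align}
\end{lem}
\begin{IEEEproof}
The $V_{l,j}$ are independent, with means $a_j=\eu^{\iu\omega x_j/r}$ and variance $v=\eu^{\omega^2/r^2}-1$. Hence $\E\Phi(z)=\prod_j(1-za_j)$ and $-\frac rn[z^r]\log\E\Phi(z)=\frac1n\sum_ja_j^r=\hat\mu(\omega)$. Write $\Phi/\E\Phi=1+F$, where
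\[
F(z)=\sum_{k\ge1}F_kz^k=\sum_{S\ne\emptyset}\xi_S\prod_{j\in S}\frac z{1-za_j},\qquad
\xi_S=\frac1m\sum_l\prod_{j\in S}(a_j-V_{l,j}).
\]
The $\xi_S$ are orthogonal, and $\E|\xi_S|^2=v^{|S|}/m$. Since $|\hat\mu|\le1$,
\begin{equation}\label{eq:err}
|\psi_r(\omega)-\hat\mu(\omega)|\le\min\Big\{2,\ \frac rn\big|[z^r]\log(1+F)\big|\Big\}.
\end{equation}
We use the submultiplicative norms $\|F\|_\rho=\sum_k|F_k|\rho^k$.

Let $\rho^{-2}=4n\eu^{\omega^2/r^2}/t$, so that $\rho\le1/2$, and let $\Xi^2=\sum_k|F_k|^2\rho^{2k}$. Averaging $|F|^2$ over $|z|=\rho$ gives $\E\Xi^2\le(1+4v\rho^2)^n/m\le\eu^t/m$. By the Cauchy--Schwarz inequality, $\|F\|_{\rho/2}\le\Xi$. So $\|\log(1+F)\|_{\rho/2}\le2\Xi$ if $\Xi\le1/2$, while $2\le4\Xi$ otherwise. In both cases, \eqref{eq:err} is at most
\[
\Xi\max\{2r(2/\rho)^r/n,\ 4\}.
\]
This proves \eqref{eq:f2}. For $t=1$ and $r\ge2$ the first entry of the maximum is the larger one, which proves \eqref{eq:f1}. For $r=1$, \eqref{eq:f1} follows from $|[z]\log(1+F)|=|F_1|\le\Xi/\rho$.

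For \eqref{eq:f3}, choose $\rho$ with $\rho/(1-\rho)=r/n$, so that $\rho^{-r}\le\eu^n$. Now let $\Xi=\sum_{S\neq\emptyset}|\xi_S|(r/n)^{|S|}$. We have $|F_k|\le\sum_S|\xi_S|\binom{k-1}{|S|-1}$, and hence $\|F\|_\rho\le\Xi$. Moreover, $k\binom{k-1}{s-1}\rho^k=s\binom ks\rho^k\le s(r/n)^s$, and hence $k|F_k|\rho^k\le n\Xi$ for all $k$. If $\Xi\le1/2$, then
\[
\frac rn\big|[z^r]\log(1+F)\big|=\frac1n\Big|[z^r]\frac{zF'}{1+F}\Big|\le\rho^{-r}\,\Xi\,\Big\|\frac1{1+F}\Big\|_\rho\le2\eu^n\Xi .
\]
Thus \eqref{eq:err} is always at most $2\eu^n\Xi$. Since $v\le\eu-1$, Minkowski's inequality gives $(m\E\Xi^2)^{1/2}\le(1+\sqrt v\,r/n)^n\le2^n(1+\omega/n)^n$. Finally, $2(2\eu)^n\le8^n$ for $n\ge2$.
\end{IEEEproof}

Apart from the factor $200^r$, the bound \eqref{eq:f1} is below one precisely when $\omega^2<r(\lambda-r\log n)$. This is the origin of $\Lambda$.

\subsection{From Frequencies to Order Statistics}
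The following deterministic lemma is proved in Appendix~\ref{app:rec}.

\begin{lem}\label{lem:rec}
Let $0<\tau<T$ and $L>0$. From any bounded measurable $\psi:[\tau,T]\to\mathbb C$ one can explicitly construct $\hat\x\in\mathbb R^n$ with the following property. For $\x\in\mathbb B$, let $\vec\x^L$ be $\vec\x$ with its entries clipped to $[-L,L]$, and let
\[
\Delta=\tau(P+L^2)+\int_\tau^T|\psi(\omega)-\hat\mu_\x(\omega)|\min\Big\{\frac L\omega,\frac2{\omega^2}\Big\}\dd\omega .
\]
Then,
\[
\frac1n\|\hat\x-\vec\x^L\|^2\le\min\Big\{\frac{\pi^2}{3T^2}+8L\Delta,\ \Big(\frac\pi{\sqrt3\,T}+2n\Delta\Big)^2\Big\}.
\]
\end{lem}

\subsection{Upper Bounds in Theorem~\ref{thm:sharp}}
Fix $\epsilon\in(0,1)$. Apply Lemma~\ref{lem:rec} with $\psi=\psi_{r_*}$, $T^2=(1-\epsilon)\Lambda$, $\tau=\eu^{-\lambda}$ and $L=\lambda^2\sqrt P$. For $\omega\le T$ and large $n$,
\[
\mathsf e_{r_*}(\omega)\stackrel{\rm(a)}\le200^{r_*}\eu^{-\epsilon\Lambda/r_*}\stackrel{\rm(b)}\le\eu^{-\epsilon\lambda/5},
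\]
where (a) uses \eqref{eq:f1} and (b) uses \eqref{eq:Lambda}. Hence $L\,\E\Delta=o(1/\Lambda)$, and $\E\|\hat\x-\vec\x^L\|^2\le(1+o(1))\pi^2n/(3T^2)$.

If $\min\{k,n+1-k\}\ge n\lambda^{-4}$, then the power constraint gives $|x_{(k)}|\le L$, so clipping has no effect. For each of the at most $2n\lambda^{-4}$ other indices, replace $\hat x_k$ by the $(mk)$-th smallest released value. Its error is at most $\max_{l,j}|Z_{l,j}|$, whose second moment is $O(\lambda)$. These indices therefore contribute $O(n\lambda^{-3})=o(n/\Lambda)$. Letting $\epsilon\to0$ proves the upper bound on $\RR$.

With $\psi=\psi_1$ and $T^2=(1-\epsilon)\log(mn)$, the same argument uses only the pooled list and proves the upper bound on $\RR_{\rm pool}$.

\subsection{Upper Bounds in Theorem~\ref{thm:all}}
Write $\ell=\log m$. The bound just proved and the trivial bound $\RR\le nP$ give $\RR(n,m)\le\RR(n,1)\lesssim n/\log n$. This settles $m\le\min\{n^{80},\eu^n\}$. In the remaining cases we apply Lemma~\ref{lem:rec} with $\tau=1/m$ and $L=\sqrt{nP}$, so that $\vec\x^L=\vec\x$.

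Let $n^{80}\le m\le\eu^n$. Put $b=\log(512n/\ell)$, which is at most $10\log n$. Take $r=\lfloor\ell/(8b)\rfloor\ge1$, $T=r\sqrt b$ and $\psi=\psi_r$. For $\omega\le T$, \eqref{eq:f2} with $t=\ell/2$ gives $\mathsf e_r(\omega)\le\eu^{2rb-\ell/2}\le m^{-1/4}$. Hence $L\,\E\Delta\lesssim n\ell m^{-1/8}\lesssim\ell^{-2}$. Since $T\ge\ell/(16\sqrt b)$, we obtain $\RR\lesssim nb/\ell^2$, as claimed.

Let $m\ge2^{40n}$. Take $T=nm^{1/(2n)}/32\ge n$ and $\psi(\omega)=\psi_{\lceil\omega\rceil}(\omega)$. By \eqref{eq:f3}, $\mathsf e_{\lceil\omega\rceil}(\omega)^{1/2}\le16^nm^{-1/2}\max\{1,\omega/n\}^n$. Splitting the integral in $\Delta$ at $\omega=n$ gives
\[
(\E\Delta^2)^{1/2}\lesssim\frac nm+\frac{16^n\sqrt n\,\log m}{\sqrt m}+\frac{2^{-n}}T\lesssim\frac1{nT},
\]
where the last step uses $T\le nm^{1/4}$ and $m^{1/8}\ge32^n$. The second bound of Lemma~\ref{lem:rec} yields $\RR\lesssim n/T^2$, as claimed.

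Finally, for $\eu^n\le m\le2^{40n}$ the claimed order is $1/n$, and $\RR(n,m)\le\RR(n,\lfloor\eu^n\rfloor)\lesssim1/n$.

\section{Indistinguishable Data Vectors}\label{sec:ind}
All our lower bounds use a prior of the following form. Choose $U$ uniformly among $A$ labels, and let $\X$ be a uniformly random permutation of a vector $\x(U)\in\mathbb B$. Suppose that each of the $A$ observation laws is within $2t$ of the first one in $\|\cdot\|_1$. Their common part then has mass at least $1-(A-1)t$, and on that part no estimator improves on the prior mean. Thus,
\begin{equation}\label{eq:bayes}
\MM(n,m)\ge\big(1-(A-1)t\big)\,\E\|\vec\x(U)-\E\vec\x(U)\|^2,
\end{equation}
and likewise for pooled observations.

We need two classical facts. If probability measures $\nu,\nu'$ on $[-L,L]$ have the same moments up to order $D$, and $0<\epsilon\le1$, then
\begin{equation}\label{eq:approx}
W_1(\nu,\nu')\le\frac{CL}D,\qquad
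|\hat\nu(\omega)-\hat\nu'(\omega)|\le\frac4\epsilon\,\eu^{-\epsilon^2D/4}\quad\text{for }|\omega|\le\frac D{(1+\epsilon)L}.
\end{equation}
The first follows from Jackson's theorem for Lipschitz functions. The second follows from Bernstein's theorem on the ellipse with parameter $\eu^\epsilon$, which approximates $\eu^{\iu\omega t}$ on $[-L,L]$ by a polynomial of degree $D$ with error at most $(2/\epsilon)\eu^{|\omega|L\sinh\epsilon-\epsilon D}$; see~\cite[Ch.~7]{DL}.

The next two lemmas are proved in Appendix~\ref{app:meas}. The first is a weighted version of the interlacing constructions commonly used for moment matching, as in~\cite{KV}.

\begin{lem}\label{lem:meas}
There is a constant $C_0$ such that, for all $L\ge1$ and all integers $D\ge1$ and $J\ge D+C_0L$, there are probability measures $\nu_u$, $u\in[0,1)$, on $[-L,L]$ with these properties:
\begin{enumerate}[label=(\roman*)]
\item their moments up to order $D$ do not depend on $u$, and their second moments are at most $P/4$;
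\item $W_2^2(\nu_u,\tilde\nu_u)\le C/L$ for some probability measure $\tilde\nu_u$ supported on $\frac{2\pi L}J(\mathbb Z+u)$;
\item if $J$ is even, then $W_1(\nu_0,\nu_{1/2})\ge L/(2J)$.
\end{enumerate}
\end{lem}

The second is an equal-weight quadrature of the type constructed in~\cite{BRV,Kane}. Let $\nu_{\rm arc}$ be the law of $L\cos\theta$ for $\theta$ uniform on $[0,\pi]$.

\begin{lem}\label{lem:quad}
Let $\nu$ be a probability measure on $[-L,L]$, let $0<\gamma\le1$, and let $D'\ge1$ and $B\ge40D'/\gamma$ be integers. There is $\ba\in[-L,L]^B$ such that $\mu_\ba$ and $(1-\gamma)\nu+\gamma\nu_{\rm arc}$ have the same moments up to order $D'$.
\end{lem}

The main step of the converse is the following theorem, proved in Appendix~\ref{app:hell}. It bounds the effect of exchanging a small batch of entries in the presence of a large fixed background.

\begin{thm}\label{thm:hell}
Fix $\epsilon\in(0,1/12]$. Let $N,L,B$ be positive integers with $N,L\to\infty$ and $L,B=N^{o(1)}$, and let $\mathcal R=\prod_{j=-2L}^{2L}\varphi_j^N$. Suppose that $\ba,\ba'\in[-L,L]^B$ satisfy $|\hat\mu_\ba-\hat\mu_{\ba'}|\le\eta$ on $[-T,T]$. Then, for all large $N$,
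\[
\HH(\PP_\ba\mathcal R,\PP_{\ba'}\mathcal R)\le CB\Big(\sum_{r\ge1}N^{-(1-2\epsilon)r/2}\,\eu^{-T^2/(2r)}+\eta+\eu^{-L^2/4}\Big).
\]
\end{thm}

\section{Large-Dimension Regime}\label{sec:large}
This section proves the lower bounds in Theorem~\ref{thm:sharp}. Fix $\epsilon\in(0,1/12]$ and an integer $A\ge2$. Set
\[
T^2=(1+100\epsilon)\Lambda,\quad L=\lceil\lambda^3\rceil,\quad D=\lceil(1+\epsilon)TL\rceil,\quad J=D+\lceil C_0L\rceil,\quad B=40L^6,\quad N=\lfloor n/L^4\rfloor .
\]
By assumption, $L,B=n^{o(1)}$ and $N=n^{1-o(1)}$. By \eqref{eq:Lambda}, $T\to\infty$ and $T^2=o(L)$.

\subsection{The Prior}
For $u\in\{0,1/A,\dots,(A-1)/A\}$, apply Lemma~\ref{lem:quad} to $\nu_u$ with $\gamma=L^{-3}$ and $D'=L^3\ge D$. This gives batches $\ba(u)\in[-L,L]^B$ that share their moments up to order $D$. Let $k=\lfloor(n-(4L+1)N)/B\rfloor$. The vector $\x(u)$ consists of $k$ copies of $\ba(u)$, of $N$ copies of each integer in $[-2L,2L]$, and of zeros in the remaining positions.

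The entries outside the batches form a fraction $O(L^{-3})$ of all entries. Together with \eqref{eq:approx}, this gives $W_1(\mu_{\x(u)},\nu_u)\le C/L^2$. Both measures live on $[-2L,2L]$, so $W_2^2(\mu_{\x(u)},\nu_u)\le C/L$. In particular, $\x(u)\in\mathbb B$ for large $n$, and $W_2(\mu_{\x(u)},\tilde\nu_u)=o(1/T)$.

Put $h=2\pi L/J\sim2\pi/((1+\epsilon)T)$. At any level, the quantiles of the $A$ measures $\tilde\nu_u$ are distinct points of $(h/A)\mathbb Z$. Their variance is therefore at least $(1-A^{-2})h^2/12$. Integrating over the level and using the triangle inequality, we obtain
\begin{equation}\label{eq:var}
\E\|\vec\x(U)-\E\vec\x(U)\|^2\ge(1-o(1))\frac{(1-A^{-2})\pi^2n}{3(1+\epsilon)^2T^2}.
\end{equation}

\subsection{The Observation Laws}
Replace the $k$ batches one at a time. By the triangle inequality, \eqref{eq:hell} and Theorem~\ref{thm:hell},
\begin{align}
\HH\big(\PP_{\x(u)}^{\otimes m},\PP_{\x(0)}^{\otimes m}\big)
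&\le\sqrt m\,k\,\HH(\PP_{\ba(u)}\mathcal R,\PP_{\ba(0)}\mathcal R)\notag\\
&\le C\eu^{\lambda/2}\Big(\sup_{r\ge1}\eu^{-E_r/2}+\eta+\eu^{-L^2/4}\Big),\label{eq:total}
\end{align}
where $E_r=(1-3\epsilon)r\log n+T^2/r$. Here we used $kB\le n$ and $N^{1-2\epsilon}\ge4n^{1-3\epsilon}$. By \eqref{eq:approx}, we may take $\eta=(4/\epsilon)\eu^{-\epsilon^2D/4}$. Since $D\ge L\ge\lambda^3$, the last two terms in \eqref{eq:total} contribute $o(1)$.

If $r\log n>2\lambda$, then $E_r\ge2(1-3\epsilon)\lambda\ge(1+3\epsilon)\lambda$. Otherwise,
\[
E_r=\Big(r\log n+\frac\Lambda r\Big)-3\epsilon r\log n+\frac{100\epsilon\Lambda}r
\stackrel{\rm(a)}\ge\lambda-6\epsilon\lambda+\frac{300}{32}\epsilon\lambda\ge(1+3\epsilon)\lambda,
\]
where (a) uses the definition of $\Lambda$ for the first term and \eqref{eq:Lambda} for the third. So \eqref{eq:total} tends to zero. Combining \eqref{eq:bayes} with \eqref{eq:var}, and then letting $A\to\infty$ and $\epsilon\to0$, proves the lower bound on $\MM$.

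For pooled data, repeat the construction with $T^2=(1+100\epsilon)\log(mn)$ and the same $L,B,N$. The law $\PP_{\x(u)}^m$ contains $mk$ batches and the background $\mathcal R^m$. Apply Theorem~\ref{thm:hell} with $mN$ in place of $N$. The computation above then applies with $(mn,1)$ in place of $(n,m)$, because $\Lambda(mn,1)=\log(mn)$. Hence $\HH(\PP_{\x(u)}^m,\PP_{\x(0)}^m)\to0$, and \eqref{eq:var} gives the lower bound on $\MM_{\rm pool}$. The proof of Theorem~\ref{thm:sharp} is complete.

\section{Lower Bounds for Any Number of Releases}\label{sec:all}
We now prove the lower bounds in Theorem~\ref{thm:all}, using \eqref{eq:bayes} with $A=2$ and a standard Hermite expansion (compare~\cite{BNR}). For $\bb\in\mathbb R^K$ and a uniformly random permutation $\Pi$, the density of $\Pi\bb+\mathbf Z$ with respect to $\mathcal N(\mathbf 0_K,\mathbf I_K)$ is $f_\bb(\mathbf y)=\E\exp(\langle\Pi\bb,\mathbf y\rangle-\|\bb\|^2/2)$. Its Hermite component of degree $j$ is a symmetric polynomial of degree $j$ in $\bb$, and has squared norm $\E\langle\bb,\Pi\bb\rangle^j/j!\ge0$. So, if $\bb$ and $\bb'$ have the same power sums up to order $D$, then
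\begin{equation}\label{eq:herm}
\|f_\bb-f_{\bb'}\|_2^2\le4\max_{\mathbf c\in\{\bb,\bb'\}}\sum_{j>D}\frac{\E\langle\mathbf c,\Pi\mathbf c\rangle^j}{j!}.
\end{equation}

\subsection{The Range $m\ge\eu^n$}
Let $\delta^2=\min\{P,\eu^{-4}\}\,m^{-1/n}$. For $1\le j\le n$, set $x_j=\delta\cos(2j\pi/n)$ and $x'_j=\delta\cos\theta_j$, where $\theta_j=(2j+1)\pi/n$. These vectors lie in $\mathbb B$, sum to zero, and have the same power sums up to order $n-1$. The entry $x_j'$ is at distance at least $\delta|\sin\theta_j|/n$ from every entry of $\x$, so $\|\vec\x-\vec\x'\|^2\ge\delta^2/(2n)$.

Jensen's inequality gives $f_\x\ge\eu^{-n/2}$. By \eqref{eq:herm},
\[
\HH^2(\PP_\x,\PP_{\x'})\le4\eu^{n/2}\sum_{j\ge n}\frac{(n\delta^2)^j}{j!}\le4\eu^{3n/2}\delta^{2n}\le\frac1{4m}.
\]
Thus \eqref{eq:bayes} applies with $t=1/2$, and $\MM\gtrsim m^{-1/n}/n$.

\subsection{The Range $m\le\eu^n$}
By monotonicity, the range $m\le n$ follows from the case $m=n$. So let $m\ge n$ and $\ell=\log m$. If $n/\ell$ is bounded by a constant, the claimed order is $1/n$, which follows from the case $m=\lceil\eu^n\rceil$. We may therefore assume that $n/\ell$ exceeds a large constant.

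Let $L=\frac14\sqrt{\log(n/\ell)}\ge1$ and $D=\lceil10\ell\rceil$. Let $J$ be the least even integer with $J\ge D+C_0L$, so that $J\lesssim\ell$. Apply Lemma~\ref{lem:quad} to $\nu_0$ and $\nu_{1/2}$, with $\gamma=\min\{1,P\}/(2L^2)$ and with $D'$ a sufficiently large constant multiple of $J$. We obtain batches $\ba,\ba'$ of size $B\lesssim L^2\ell$, and $B\le n/2$ because $n/\ell$ is large. They have average power at most $P$ and the same power sums up to order $D$. By Lemma~\ref{lem:meas}(iii) and \eqref{eq:approx}, $W_1(\mu_\ba,\mu_{\ba'})\ge L/(8J)$.

Let $\x$ and $\x'$ consist of $k=\lfloor n/(2B)\rfloor$ copies of $\ba$ and $\ba'$, respectively, and of $N=n-kB\ge n/2$ zeros. Since $kB\ge n/4$,
\[
\|\vec\x-\vec\x'\|^2\ge nW_1^2(\mu_\x,\mu_{\x'})=n(kB/n)^2W_1^2(\mu_\ba,\mu_{\ba'})\gtrsim nL^2/\ell^2 .
\]

Let $\mathbf c$ be $\ba$ or $\ba'$ followed by $N$ zeros. Then $\langle\mathbf c,\Pi\mathbf c\rangle\le L^2O$, where $O$ counts the indices in $\{1,\dots,B\}$ that $\Pi$ keeps in that set. We have
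\[
\sum_{j>D}\frac{\E\langle\mathbf c,\Pi\mathbf c\rangle^j}{j!}
\stackrel{\rm(a)}\le\eu^{-2D}\,\E\,\eu^{8L^2O}
\stackrel{\rm(b)}\le\eu^{-2D}\exp\Big(\frac{B^2\eu^{8L^2}}N\Big)
\stackrel{\rm(c)}\le\eu^{-D}.
\]
In (a) we multiplied the $j$-th term by $\eu^{2(j-D)}$ and summed over all $j\ge0$. Step (b) follows from $\E\binom Oi\le\binom Bi(B/N)^i$. Step (c) holds for large $n/\ell$, because $B^2\eu^{8L^2}/N\lesssim\ell L^4\sqrt{\ell/n}$.

By \eqref{eq:herm}, $\|\PP_\ba\varphi_0^N-\PP_{\ba'}\varphi_0^N\|_1\le2m^{-5}$. Changing one batch in one release at a time gives $\|\PP_\x^{\otimes m}-\PP_{\x'}^{\otimes m}\|_1\le2km^{-4}\le1$. Hence \eqref{eq:bayes} yields $\MM\gtrsim nL^2/\ell^2$. The proof of Theorem~\ref{thm:all} is complete.

\appendices

\section{Proof of Lemma~\ref{lem:rec}}\label{app:rec}
\subsection{A Bandlimited Majorant}
We use the classical extremal majorant of $y_+=\max\{y,0\}$ (see~\cite{Lit}), and verify the properties we need. Let
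\[
\beta(y)=\frac{\cos^2\pi y}{\pi^2}\Big(1-|y|\sum_{j\ge0}\big(|y|+j+\tfrac12\big)^{-2}\Big).
\]
The sum is the midpoint rule for $\int_{|y|}^\infty t^{-2}\dd t$, so $0\le\beta(y)\le C/(1+y^2)$. The partial fraction expansion of $\pi^2/\cos^2\pi y$ gives
\[
y_++\beta(y)=\frac{\cos^2\pi y}{\pi^2}\Big(1+y\sum_{j\ge0}\big(y-j-\tfrac12\big)^{-2}\Big),
\]
which is entire of exponential type $2\pi$. Its second derivative has Fourier transform $1-\omega^2\hat\beta(\omega)$. By the Paley--Wiener--Schwartz theorem, this transform vanishes for $|\omega|\ge2\pi$. Since $\beta$ vanishes on $\mathbb Z+\frac12$, Poisson summation gives $\hat\beta(0)=-\sum_{j\ne0}(-1)^j(2\pi j)^{-2}=1/24$.

Put $\beta_T(y)=\frac{2\pi}T\beta(\frac{Ty}{2\pi})$ and $\kappa(\omega)=1-\omega^2\hat\beta_T(\omega)$. Then $\beta_T\ge0$ and $\int\beta_T=\pi^2/(6T^2)$. Moreover, $\kappa$ vanishes outside $[-T,T]$ and $|\kappa|\le1+\pi^2/6<\pi$. Fourier inversion and evenness give
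\begin{equation}\label{eq:inv}
y_++\beta_T(y)=\beta_T(0)+\frac y2+\frac1\pi\int_0^T\kappa(\omega)\frac{1-\cos\omega y}{\omega^2}\dd\omega .
\end{equation}

\subsection{A One-Sided Transport Inequality}
For a continuous $\Gamma$ on $[-L,L]$, define
\[
\Gamma^*(u)=\max_{|s|\le L}\{us-\Gamma(s)\},\qquad x_k[\Gamma]=n\Big(\Gamma^*\big(\tfrac kn\big)-\Gamma^*\big(\tfrac{k-1}n\big)\Big).
\]
The vector $\x[\Gamma]$ does not change when a constant is added to $\Gamma$. For $G(s)=\int(s-t)_+\dd\mu_\x(t)$, we have $\x[G]=\vec\x^L$. We claim that
\begin{equation}\label{eq:one}
\Gamma\ge G\text{ on }[-L,L]\quad\Longrightarrow\quad\frac1n\|\x[\Gamma]-\x[G]\|^2\le2\int_{-L}^L(\Gamma-G)\dd s .
\end{equation}
This is a local form of the familiar bound on $W_2$ between measures in convex order.

Let $Q_\Gamma=(\Gamma^*)'$, which is nondecreasing with values in $[-L,L]$. For $|s|\le L$,
\[
\Gamma(s)\ge\max_{0\le u\le1}\{us-\Gamma^*(u)\}=-\Gamma^*(0)+\int_0^1(s-Q_\Gamma(u))_+\dd u .
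\]
Equality holds for $G$, which is convex with slopes in $[0,1]$. Put $g=G^*-\Gamma^*\ge0$, so that $g'=Q_G-Q_\Gamma$. Integration in $s$ gives
\[
2\int_{-L}^L(\Gamma-G)\ge4Lg(0)+\int_0^1\big((L-Q_\Gamma)^2-(L-Q_G)^2\big)
=\int_0^1g'^2+4Lg(0)+2\int_0^1(L-Q_G)g'.
\]
The set $\{u\in[0,1]:Q_G(u)\le s\}$ is an initial interval, say of length $u_s$. Hence $\int_0^1(L-Q_G)g'=\int_{-L}^L(g(u_s)-g(0))\dd s\ge-2Lg(0)$, and the right side above is at least $\int_0^1g'^2$. Jensen's inequality on each interval $[\frac{k-1}n,\frac kn]$ now proves \eqref{eq:one}.

\subsection{The Estimator}
Set $\hat\x=\x[\tilde G]$, where
\[
\tilde G(s)=\frac s2+\frac1\pi\int_\tau^T\kappa(\omega)\,\mathrm{Re}\Big[(1-\eu^{\iu\omega s})\overline{\psi(\omega)}\Big]\frac{\mathrm d\omega}{\omega^2}.
\]
Let $G_T=G+\beta_T*\mu_\x\ge G$. By \eqref{eq:inv}, $G_T(s)-G_T(0)$ is given by the same formula with $\tau=0$ and $\psi=\hat\mu_\x$. Since $|\cos\omega t-\cos\omega(s-t)|\le\omega^2(t^2+s^2)$, the frequencies below $\tau$ contribute at most $\tau(P+L^2)$. Thus $|\tilde G+G_T(0)-G_T|\le\Delta$ on $[-L,L]$.

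Applying \eqref{eq:one} to $\tilde G+G_T(0)+\Delta$ gives the first bound of the lemma. For the second, apply \eqref{eq:one} to $G_T$ and note that $|x_k[\tilde G]-x_k[G_T]|\le2n\Delta$ for every $k$.

\section{Proofs of Lemmas~\ref{lem:meas} and~\ref{lem:quad}}\label{app:meas}
\subsection{Proof of Lemma~\ref{lem:meas}}
Take $C_0\ge12$ and $p=\lceil C_0L/3\rceil$, so that $J\ge D+2p$. Let $w(\theta)$ be the Jackson kernel, that is, the multiple of $(\sin(p\theta/2)/\sin(\theta/2))^4$ with mean one on $(-\pi,\pi]$. It is a trigonometric polynomial of degree $2p-2$, and $w(\theta)\lesssim\min\{p,p^{-3}\theta^{-4}\}$. Let $\Theta_u=\frac{2\pi}J(\mathbb Z+u)\cap(-\pi,\pi]$, and define
\[
\nu_u=\frac1J\sum_{\theta\in\Theta_u}w(\theta)\delta_{L\sin\theta},\qquad
\tilde\nu_u=\frac1J\sum_{\theta\in\Theta_u}w(\theta)\delta_{L\theta}.
\]
Averaging over $\Theta_u$ integrates trigonometric polynomials of degree below $J$ exactly. Hence these are probability measures, and the moments of $\nu_u$ up to order $D$ do not depend on $u$. The second moment is at most an absolute constant times $L^2/p^2$. We choose $C_0$ so large that it is at most $\min\{P/4,1/8\}$. This proves (i).

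Since $(\theta-\sin\theta)^2\lesssim\sin^4(\theta/2)$, exact integration gives $W_2^2(\nu_u,\tilde\nu_u)\lesssim L^2\int w(\theta)\sin^4(\theta/2)\dd\theta\lesssim L^2/p^3$. This proves (ii).

For even $J$, the sets $\Theta_0$ and $\Theta_{1/2}$ are invariant under $\theta\mapsto\pi-\theta$ modulo $2\pi$. So every atom of $\nu_0$ or $\nu_{1/2}$ comes from an angle in $[-\pi/2,\pi/2]$. If $|\theta|\le\pi/6$ and $|\theta'|\le\pi/2$, then $|\sin\theta-\sin\theta'|\ge|\theta-\theta'|/\pi$. Thus the atoms of $\nu_0$ in $[-L/2,L/2]$ are at distance at least $L/J$ from the support of $\nu_{1/2}$. By Chebyshev's inequality they carry mass at least $1/2$. This proves (iii).

\subsection{Proof of Lemma~\ref{lem:quad}}
Let $\zeta$ be the image of $(1-\gamma)\nu+\gamma\nu_{\rm arc}$ under $t\mapsto\arccos(t/L)$, so that $\zeta\ge(\gamma/\pi)\dd\theta$ on $[0,\pi]$. We need $B$ angles that reproduce the cosine moments of $\zeta$ up to order $D'$.

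Let $v$ be the de la Vall\'ee Poussin kernel. It is an even trigonometric polynomial of degree below $2D'$, with $\int_{-\pi}^\pi|v|\le3$ and $\int_{-\pi}^\pi v(\theta)\cos k\theta\dd\theta=1$ for $0\le k\le D'$. Bernstein's inequality gives $\int_{-\pi}^\pi|v'|\le6D'$. For a signed measure $\xi$ on $[0,\pi]$, let
\[
(\mathcal V\xi)(\theta)=\int\big(v(\theta-\theta')+v(\theta+\theta')\big)\dd\xi(\theta').
\]
This cosine polynomial has the same cosine moments as $\xi$ up to order $D'$.

Let $\mathcal K$ be the compact convex set of cosine polynomials $g$ of degree below $2D'$ with $\int_0^\pi g=0$ and $\|g\|_\infty\le\gamma/(2\pi)$. For $g\in\mathcal K$, the probability measure $\zeta_g=\zeta+g\dd\theta$ dominates $\frac\gamma{2\pi}\dd\theta$, so its quantiles depend continuously on $g$. Let $\zeta_g^B$ be the uniform measure on its quantiles of levels $1/B,2/B,\dots,1$.

The distribution functions of $\zeta_g$ and $\zeta_g^B$ differ by at most $1/B$. Integration by parts gives $\|\mathcal V(\zeta_g-\zeta_g^B)\|_\infty\le6D'/B\le\gamma/(2\pi)$. By Brouwer's theorem, $g=\mathcal V(\zeta_g-\zeta_g^B)$ for some $g\in\mathcal K$. Taking cosine moments of this identity shows that $\zeta_g^B$ and $\zeta$ agree up to order $D'$.

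\section{Proof of Theorem~\ref{thm:hell}}\label{app:hell}
Throughout, $N$ is sufficiently large. Let $d=4L+1$ and $I=[-2L-1,2L+1]$. Let $c_0,\dots,c_d$ be the uniform laws on the consecutive unit intervals that make up $I$. For $1\le j\le d$, put
\[
q_j=\frac{c_j+c_{j-1}}2,\qquad v_j=\frac{c_j-c_{j-1}}2,\qquad q=\frac1d\sum_{j=1}^dq_j,\qquad N_1=\lceil N^{1-\epsilon}\rceil .
\]
The density of $q$ is at least $1/(2d)$ on $I$.

\subsection{An Independent Sample Inside the Background}
Each background entry stays close to its own site. Nevertheless, the sorted background contains, up to a negligible error, a large independent sample spread over all of $I$.

\begin{lem}\label{lem:res}
There is a probability measure $S$ on multisets with $\|\mathcal R-q^{N_1}S\|_1\le\eu^{-L^2}$.
\end{lem}
\begin{IEEEproof}
The Gaussian law at the $j$-th site dominates $0.4\,q_j$. Write it as a mixture with this component, and let $N_0=\lfloor N/3\rfloor$. By Hoeffding's inequality, at least $N_0$ entries at every site use that component, except with probability at most $d\eu^{-N/200}$. So $\mathcal R$ is within $o(\eu^{-L^2})$ of the product of $\prod_jq_j^{N_0}$ and a probability measure. It suffices to approximate $\prod_jq_j^{N_0}$, within $o(\eu^{-L^2})$, by $q^{dN_1}$ times a probability measure.

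{\em Construction.} Regard the $c_j$ temporarily as complex variables, and let $z_j=v_j/q_j$. Then $c_j/c_{j-1}=(1+z_j)/(1-z_j)$, so
\[
F=\prod_{j=1}^d(q_j/q)^{N_1}
\]
is a rational function of $\mathbf z=(z_1,\dots,z_d)$ with $F(\mathbf 0)=1$. Let $\rho_0=N^{-1/2+\epsilon/3}$. If all $|z_j|\le\rho_0$, the numbers $q_j/q-1$ are $O(d\rho_0)$ and sum to zero. The linear term of $\log F$ in these numbers thus cancels, and $|\log F|\lesssim N_1d^3\rho_0^2=o(1)$.

By Cauchy's estimate, the real Taylor coefficients of $F$ satisfy $|F_\alpha|\le2\rho_0^{-|\alpha|}$. Put $\rho=N^{-1/2+\epsilon/4}$. There are at most $d^l$ multi-indices of degree $l$, so
\begin{equation}\label{eq:tay}
\sum_{|\alpha|>l}|F_\alpha|\rho^{|\alpha|}\le N^{-\epsilon(l+1)/13}\quad(l\ge0),\qquad\sum_{|\alpha|\le L^2}|F_\alpha|\le N^{L^2}.
\end{equation}
With $N_2=N_0-N_1\ge N/4$, define
\[
\tilde S=\sum_{|\alpha|\le L^2}F_\alpha\prod_jv_j^{\alpha_j}q_j^{N_2-\alpha_j}.
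\]
This polynomial in the $c_j$ defines a signed measure of total mass one.

{\em Accuracy.} Let $\mathcal E=q^{dN_1}\tilde S-\prod_jq_j^{N_0}$. It is a polynomial in the $c_j$ with at most $N^{10L}$ coefficients. Each coefficient is bounded by the supremum of $|\mathcal E|$ on the torus $|c_0|=\dots=|c_d|=1$. On that torus, $|q|\le1$ and $|q_j|^2+|v_j|^2=1$.

If all $|v_j|\le\rho/2$, then all $|z_j|\le\rho$, and \eqref{eq:tay} gives
\[
|\mathcal E|=\Big|q^{dN_1}\prod_jq_j^{N_2}\sum_{|\alpha|>L^2}F_\alpha\mathbf z^\alpha\Big|\le N^{-\epsilon L^2/13}.
\]
Otherwise, some $|q_j|\le\eu^{-\rho^2/8}$. Every term in $\mathcal E$ contains this $q_j$ to a power at least $N/5$. Hence $|\mathcal E|\le(1+N^{L^2})\exp(-N^{\epsilon/2}/40)$, which is smaller still because $L=N^{o(1)}$. Summing the coefficients gives $\|\mathcal E\|_1\le N^{10L-\epsilon L^2/13}=o(\eu^{-L^2})$.

{\em Positivity.} Draw $N_2$ independent points from each $q_j$. The values $s_{j,i}$ of $\mathrm dv_j/\mathrm dq_j$ at these points are independent uniform signs. Let
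\[
U_{j,l}=\binom{N_2}l^{-1}[z^l]\prod_{i=1}^{N_2}(1+zs_{j,i}),
\]
so that $|U_{j,l}|\le1$. The measure $\tilde S$ is obtained by weighting the draw by $\sum_{|\alpha|\le L^2}F_\alpha\prod_jU_{j,\alpha_j}$ and then forgetting the labels.

Let $b=N^{1/2+\epsilon/8}$. Outside an event of probability at most $2d\exp(-N^{\epsilon/4}/2)$, we have $|\sum_is_{j,i}|\le b$ for all $j$. In that case, on $|z|=1/b$,
\[
\Big|\prod_i(1+zs_{j,i})\Big|\le\exp\big(b|z|+N|z|^2/2\big)\le5 .
\]
Cauchy's estimate gives $|U_{j,l}|\le5(lb/N_2)^l\le\rho^l$ for $1\le l\le L^2$. By \eqref{eq:tay} with $l=0$, the weight is then positive. On the exceptional event, its modulus is at most $N^{L^2}$. So the negative part of $\tilde S$ has mass $o(\eu^{-L^2})$, and the normalized positive part is the required probability measure.
\end{IEEEproof}

\subsection{Exchanging a Batch Inside an Independent Sample}
For $|t|\le L$, let $\bar\varphi_t=\varphi_t1_I+\varphi_t(I^c)\,q$. Then $\|\bar\varphi_t-\varphi_t\|_1\le2\eu^{-L^2/2}$, and $g_t=\mathrm d\bar\varphi_t/\mathrm dq$ takes values in $[0,2d]$. Let $K=N_1+B$. The density of $q^{N_1}\prod_i\bar\varphi_{a_i}$ with respect to $q^K$ is
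\[
f(\mathbf y)=\E_\Pi\prod_{i=1}^Bg_{a_i}(y_{\Pi(i)}),
\]
where $\Pi$ is a uniformly random injection of $\{1,\dots,B\}$ into $\{1,\dots,K\}$. Define $f'$ in the same way from $\ba'$. By Lemma~\ref{lem:res} and \eqref{eq:hell},
\begin{equation}\label{eq:h1}
\HH(\PP_\ba\mathcal R,\PP_{\ba'}\mathcal R)\le\|\sqrt f-\sqrt{f'}\|_2+CB\eu^{-L^2/4},
\end{equation}
where the norm is that of $L^2(q^{\otimes K})$.

We first bound $f$ from below. Summing over one value of $\Pi$ at a time gives
\[
f(\mathbf y)\ge\prod_{i=1}^B\Big(\frac1K\sum_{l=1}^Kg_{a_i}(y_l)-\frac{2dB}K\Big)_+ .
\]
By Hoeffding's inequality, every factor is at least $1-1/(2B)$, except with probability at most $B\exp(-K/(32B^2d^2))$. Outside that event, $f\ge1/2$. Since $f,f'\le(2d)^B$ everywhere and $B,d=N^{o(1)}$,
\begin{equation}\label{eq:h2}
\|\sqrt f-\sqrt{f'}\|_2^2\le2\|f-f'\|_2^2+\eu^{-L^2}.
\end{equation}

Next, let $\chi_t=g_t-1$, which has mean zero under $q$ and norm at most $\sqrt{2d}$. Consider series $b=\sum_{l\ge0}b_l$, where $b_l\in L^2(q^{\otimes l})$ is symmetric. With the symmetrized tensor product and the norm $\|b\|_*=\sum_l(B/K)^{l/2}\|b_l\|_2$, they form a commutative Banach algebra.

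Take $b=\prod_i(1+\chi_{a_i})-\prod_i(1+\chi_{a_i'})$. Then $f-f'$ is the sum over $l\le B$ of the U-statistics with kernels $b_l$. Each kernel has mean zero in each argument. So these U-statistics are orthogonal, with second moments $\|b_l\|_2^2/\binom Kl\le(B/K)^l\|b_l\|_2^2$. Hence $\|f-f'\|_2\le\|b\|_*$.

The two products in $b$ have logarithms of norm at most $B\sum_{r\ge1}(2dB/K)^{r/2}=o(1)$. The exponential is $2$-Lipschitz near zero, and therefore
\begin{equation}\label{eq:h3}
\|f-f'\|_2\le2\sum_{r\ge1}\Big(\frac BK\Big)^{r/2}\Big\|\sum_{i=1}^B\big(\chi_{a_i}^{\otimes r}-\chi_{a_i'}^{\otimes r}\big)\Big\|_2 .
\end{equation}
Finally, let $\Omega_r\sim\mathcal N(0,r/2)$. Then,
\begin{align*}
\Big\|\sum_i\big(\chi_{a_i}^{\otimes r}-\chi_{a_i'}^{\otimes r}\big)\Big\|_2^2
&\stackrel{\rm(a)}\le(2d)^r\int_{\mathbb R^r}\Big(\sum_i\big(\varphi_{a_i}^{\otimes r}-\varphi_{a_i'}^{\otimes r}\big)\Big)^2\\
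&\stackrel{\rm(b)}=(2d)^r(4\pi)^{-r/2}B^2\,\E|\hat\mu_\ba(\Omega_r)-\hat\mu_{\ba'}(\Omega_r)|^2\\
&\stackrel{\rm(c)}\le d^rB^2\big(\eta^2+4\eu^{-T^2/r}\big).
\end{align*}
Step (a) holds because $\chi_t$ is the orthogonal projection of $\varphi_t/q$ onto the mean-zero functions in $L^2(q)$, and $q\ge1/(2d)$ on $I$. Step (b) uses $(\int\varphi_s\varphi_t)^r=(4\pi)^{-r/2}\,\E\,\eu^{\iu\Omega_r(s-t)}$. Step (c) uses the hypothesis on $[-T,T]$ and $\Pr(|\Omega_r|>T)\le\eu^{-T^2/r}$.

Since $dB/K\le N^{-(1-2\epsilon)}$, substituting this bound into \eqref{eq:h3}, \eqref{eq:h2} and \eqref{eq:h1} proves Theorem~\ref{thm:hell}.

\begin{thebibliography}{99}
\bibitem{DCP} A. Dytso, M. Cardone, and H. V. Poor, ``Estimating noisy order statistics,'' arXiv:1901.06294, 2019.
\bibitem{RW} P. Rigollet and J. Weed, ``Uncoupled isotonic regression via minimum Wasserstein deconvolution,'' {\em Inf. Inference}, vol.~8, 2019.
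\bibitem{DuM} C. Durot and D. Mukherjee, ``Minimax optimal rates of convergence in the shuffled regression, unlinked regression, and deconvolution under vanishing noise,'' arXiv:2404.09306, 2024.
\bibitem{DM} J. Dedecker and B. Michel, ``Minimax rates of convergence for Wasserstein deconvolution with supersmooth errors in any dimension,'' {\em J. Multivariate Anal.}, vol.~122, 2013.
\bibitem{DFM} J. Dedecker, A. Fischer, and B. Michel, ``Improved rates for Wasserstein deconvolution with ordinary smooth error in dimension one,'' {\em Electron. J. Stat.}, vol.~9, 2015.
\bibitem{HN} Y. Han and J. Niles-Weed, ``Approximate independence of permutation mixtures,'' arXiv:2408.09341, 2024.
\bibitem{LH} Y. Liang and Y. Han, ``Sharp mean-field analysis of permutation mixtures and permutation-invariant decisions,'' arXiv:2509.12584, 2025.
\bibitem{BBK} A. S. Bandeira, B. Blum-Smith, J. Kileel, J. Niles-Weed, A. Perry, and A. S. Wein, ``Estimation under group actions: Recovering orbits from invariants,'' {\em Appl. Comput. Harmon. Anal.}, vol.~66, 2023.
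\bibitem{RBO} E. Romanov, T. Bendory, and O. Ordentlich, ``Multi-reference alignment in high dimensions: Sample complexity and phase transition,'' {\em SIAM J. Math. Data Sci.}, vol.~3, 2021.
\bibitem{HMLM} S. Hundrieser, T. Manole, D. Litskevich, and A. Munk, ``Local Poisson deconvolution for discrete signals,'' arXiv:2508.00824, 2025.
\bibitem{SOFI} T. Dertinger, R. Colyer, G. Iyer, S. Weiss, and J. Enderlein, ``Fast, background-free, 3D super-resolution optical fluctuation imaging (SOFI),'' {\em Proc. Natl. Acad. Sci. USA}, vol.~106, 2009.
\bibitem{SO} O. Schwartz and D. Oron, ``Fluorescence antibunching microscopy,'' arXiv:1101.5013, 2011.
\bibitem{KD} S. Kurdzialek and R. Demkowicz-Dobrzanski, ``Super-resolution optical fluctuation imaging -- fundamental estimation theory perspective,'' arXiv:2009.01850, 2020.
\bibitem{Vl} S. Vlasenko {\em et al.}, ``Optimal correlation order in super-resolution optical fluctuation microscopy,'' arXiv:2009.10042, 2020.
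\bibitem{DL} R. A. DeVore and G. G. Lorentz, {\em Constructive Approximation}. Springer, 1993.
\bibitem{KV} W. Kong and G. Valiant, ``Spectrum estimation from samples,'' {\em Ann. Statist.}, vol.~45, 2017.
\bibitem{BRV} A. Bondarenko, D. Radchenko, and M. Viazovska, ``Optimal asymptotic bounds for spherical designs,'' {\em Ann. of Math.}, vol.~178, 2013.
\bibitem{Kane} D. M. Kane, ``Small designs for path-connected spaces and path-connected homogeneous spaces,'' {\em Trans. Amer. Math. Soc.}, vol.~367, 2015.
\bibitem{BNR} A. S. Bandeira, P. Rigollet, and J. Weed, ``Optimal rates of estimation for multi-reference alignment,'' arXiv:1702.08546, 2017.
\bibitem{Lit} F. Littmann, ``Entire majorants via Euler--Maclaurin summation,'' {\em Trans. Amer. Math. Soc.}, vol.~358, 2006.
\end{thebibliography}

\end{document}
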